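# THE INTERPOLATION DEGREE OF POSITIVE CUBATURE KNOTS ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which $\theta$ the knots of a positive cubature formula of degree $n$ on $S^q$ can admit stable interpolation by polynomials of degree $\theta n$. This question underlies an estimate of Sheng, Wang and Chen for the inverses of Mercer kernel matrices. We show that for each $q\ge2$ some $\theta<1$ works for every positive continuous weight function and all large $n$, with quasi-uniform knots and comparable cubature weights. The infimum $\theta_q$ of such $\theta$ satisfies $(q+1)\theta_q^q\to1$ as $q\to\infty$. The lower bound in this limit comes from generic weight functions and is not proved for the constant one.

*Key words and phrases:* Mercer kernel matrix, positive cubature, stable interpolation, random lattice.

## 1. INTRODUCTION

Covering numbers of balls in a reproducing kernel Hilbert space can be estimated through the inverse of a kernel matrix (see Zhou [2]). Sheng, Wang and Chen [1] applied this method on the sphere. They used knots which are to serve for cubature and for interpolation at the same time. We study how far these two requirements are compatible.

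Let $q\ge2$. Let $S^q\subset\mathbb R^{q+1}$ be the unit sphere, with geodesic distance $d$, volume element $d\mu_q$ and volume $\omega_q$. The spherical harmonics of degree $l$ form a space of dimension $d_l^q$, with reproducing kernel $(d_l^q/\omega_q)P_l^{q+1}(x\cdot y)$. Those of degree at most $s$ span the space $\Pi_s$, whose dimension is $D_s=(2/q!+o(1))s^q$. A zonal Mercer kernel has the form
$$K(x,y)=\sum_{l\ge0}\lambda_l\frac{d_l^q}{\omega_q}P_l^{q+1}(x\cdot y),\qquad \lambda_l>0,\quad \sum_l\lambda_ld_l^q<\infty .$$
For a finite set $\Lambda\subset S^q$ we write $A_\Lambda=(K(x,y))_{x,y\in\Lambda}$.

Let $\rho$ be a positive continuous function on $S^q$. We call $\theta>0$ *admissible* for $\rho$ if there is a constant $C$ such that, for every large $n$, some finite set $\Lambda$ has the following properties.

(i) There are weights with $C^{-1}\le n^qw_x\le C$ and $\int p\rho\,d\mu_q=\sum_{x\in\Lambda}w_xp(x)$ for all $p\in\Pi_n$.

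(ii) Distinct knots are at least $1/(Cn)$ apart, and every point of $S^q$ is within $C/n$ of a knot.

(iii) Every $v\in\mathbb R^\Lambda$ is the restriction of some $p\in\Pi_{\theta n}$ with $\|p\|_2^2\le Cn^{-q}|v|^2$.

Let $\theta_q(\rho)$ be the infimum of the admissible numbers, and put $\theta_q=\sup_\rho\theta_q(\rho)$.

Formula (8) and Lemma 2.3 of [1] assert, for $\rho=1$, that there are cubature knots whose interpolation degree is smaller than their cubature degree by a fixed factor. The choice of constants made there does not establish this. The interpolation degree depends on the separation, which shrinks when the cubature degree is raised.

Each requirement is well understood by itself. Sufficiently dense sets carry positive cubature formulas [3, 4], and there are well separated formulas with equal weights [5]. Separated sets admit stable interpolation in a sufficiently high degree [6, 7]. Together these results give $\theta_q(1)<\infty$. Tchakaloff's theorem [8] gives at most $D_n$ knots which admit interpolation in degree $n$, but without (ii), without stability and without bounds for the weights. Fibration and latitude constructions save knots in low dimensions [9, 10], but they do not address (iii).

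For a lattice rule on a torus, the ratio of the two degrees is the covering radius of the dual lattice divided by its minimal distance. Whether this can be less than $1$ in every dimension is the classical packing-covering question (see [11]). We avoid that question by deforming the lattice rule.

Our main results are that $\theta_q<1$ for every $q\ge2$, and that
$$\theta_q=\Big(\frac{1+o(1)}{q+1}\Big)^{1/q}=1-\frac{\log q}{q}+o\Big(\frac1q\Big),\qquad q\to\infty .$$
The constant $C$ and the threshold for $n$ depend on $q,\theta,\rho$ and are not explicit. Our knots satisfy (ii), but we do not claim that they are maximal separated sets as in [1].

Section 2 contains the lower bound, which is a parameter count, and the connection with kernel matrices. Section 3 contains the construction. Its central step shows that, apart from a negligible number of exceptions, each knot added to a suitable formula on a torus removes one obstruction to interpolation.

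Throughout, $\delta_x$ is evaluation at $x$, $|F|$ is the cardinality of a finite set $F$, and $C$ may change from line to line.

## 2. THE LOWER BOUND ESTIMATES

**Theorem 2.1.** *For all positive continuous $\rho$ outside a meagre subset of $C(S^q)$, and for all $n$, every cubature formula of degree $n$ for $\rho$ has at least $D_n/(q+1)$ knots. For these $\rho$ we have $\theta_q(\rho)\ge(q+1)^{-1/q}$.*

The next statement shows that $\theta_q(\rho)$ determines how many eigenvalues must enter an estimate of the type of [1, Lemma 2.4].

**Theorem 2.2.** *A set $\Lambda$ satisfies* (iii) *if and only if every zonal Mercer kernel satisfies*
$$\|A_\Lambda^{-1}\|_{l^2}\le\frac{Cn^{-q}}{\min_{l\le\theta n}\lambda_l}.\tag{1}$$

The count in Theorem 2.1 is the one behind McLaren's notion of efficiency [12]. It does not apply to an individual weight such as $\rho=1$. For that weight one has Yudin's bound [13], whose proof needs only positive cubature weights. It gives $\theta_q(1)\ge2\Gamma(q/2+1)^{2/q}/j_{q/2}$, where $j_{q/2}$ is the first positive zero of $J_{q/2}$. This is about $0.52$ for $q=2$ and tends to $2/e$.

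*Proof of Theorem 2.1.* The functionals on $\Pi_n$ given by $N$ knots and real weights form a semialgebraic set of dimension at most $(q+1)N$. This set is nowhere dense if $(q+1)N<D_n$. The map $\rho\mapsto(p\mapsto\int p\rho\,d\mu_q)$ from $C(S^q)$ onto $\Pi_n^*$ is continuous and open, so the preimage is nowhere dense too. Taking the union over $n$ and $N$ proves the first assertion. The second follows because (iii) implies $|\Lambda|\le D_{\theta n}$. ∎

*Proof of Theorem 2.2.* Let $Y_l$ be the component of degree $l$ of $\sum v_x\delta_x$. Then $v^\top A_\Lambda v=\sum_l\lambda_l\|Y_l\|_2^2$. The eigenvalues with $l>\theta n$ can be arbitrarily small. Hence (1) holds for all kernels exactly when $\sum_{l\le\theta n}\|Y_l\|_2^2\ge C^{-1}n^q|v|^2$ for all $v$. This is a lower bound for the adjoint of the restriction map $\Pi_{\theta n}\to\mathbb R^\Lambda$, and it is equivalent to (iii). ∎

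## 3. THE UPPER BOUND ESTIMATES

**Theorem 3.1.** *For every $q\ge2$ we have $\theta_q<1$. Moreover $1/\sqrt3\le\theta_2\le5/8$.*

**Theorem 3.2.** *We have $\lim_{q\to\infty}(q+1)\theta_q^q=1$.*

We first construct formulas on a torus, then carry them to the sphere, and finally choose the lattice on which the construction is based.

Let $B$ be the open unit ball of $\mathbb R^q$, let $0<\theta<1$, and let $\Gamma$ be a lattice with $\Gamma\cap B=\{0\}$. For $\xi\in\mathbb R^q/\Gamma$ put
$$S(\xi)=(\xi+\Gamma)\cap B,\qquad S_\theta(\xi)=(\xi+\Gamma)\cap\theta B,\qquad U(\xi)=\operatorname{span}(S(\xi)-S(\xi)).$$
For a finite set $S$, let $\operatorname{def}S$ be $|S|$ minus the largest size of an affinely independent subset. Call $(\xi,\eta)$ *bad* if there are numbers $c_\zeta$, $\zeta\in S_\theta(\xi)$, not all zero, with $\sum c_\zeta=0$ and $\sum c_\zeta\zeta\in U(\eta)$. Averaging over independent uniform $\xi$ and $\eta$, define
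$$V=\operatorname{mean}|S(\xi)|=\frac{\operatorname{vol}B}{\det\Gamma},\qquad a=\operatorname{mean}\operatorname{def}S(\xi),$$
$$b=\operatorname{mean}\mathbf 1_{\{S_\theta(\xi)=\emptyset\}},\qquad \tau=\operatorname{mean}|S_\theta(\xi)|\mathbf 1_{\{(\xi,\eta)\text{ bad}\}}.$$

Let $\Gamma^*=\{x:\gamma\cdot x\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$, and let $L$ be a large integer. The torus $\mathbb T=\mathbb R^q/L\Gamma^*$ has the characters $e_\xi(x)=e^{i\xi\cdot x}$, $\xi\in L^{-1}\Gamma$. Write $T(F)$ for the complex span of the $e_\xi$ with $\xi\in F$, and put
$$\Omega_1=L^{-1}\Gamma\cap B,\qquad \Omega=L^{-1}\Gamma\cap\theta B.$$
Thus $|\Omega|=(V\theta^q+o(1))L^q$ as $L\to\infty$.

A *formula* is a pair $(x,w)\in\mathbb T^N\times\mathbb R^N$ for which $\Phi(x,w)=\sum w_i\delta_{x_i}$ agrees with the Lebesgue integral on $T(\Omega_1)$. Knots may coincide and weights may have any sign. We regard $\Phi$ as a map into the dual of the space of real functions in $T(\Omega_1)$. The formula is *regular* if $d\Phi$ is onto. The regular formulas form a real analytic manifold with tangent space $\ker d\Phi$.

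For $F\subset\Omega$, let $I_F(x)$ be the space of functions in $T(F)$ that vanish at all knots. The *defect* of the formula is $N-|\Omega|+\dim I_\Omega(x)$. It is the dimension of the space of linear relations among the $\delta_{x_i}$ on $T(\Omega)$. It vanishes exactly when $T(\Omega)$ interpolates all data.

We shall use the following consequence of the Schur complement formula. For a smooth matrix curve $M(s)$ and small $s\ne0$,
$$\operatorname{rank}M(s)\ge\operatorname{rank}M(0)+\operatorname{rank}\big(M'(0):\ker M(0)\to\operatorname{coker}M(0)\big).\tag{2}$$

**Lemma 3.1.** *Suppose that $1+a<V\theta^q$. For large $L$ there are an integer $N_0=(1+a+o(1))L^q$ and, for each $N\ge N_0$, a connected component $\mathcal M_N$ of the manifold of regular formulas with $N$ knots, with the following properties.*

(a) *Each $\mathcal M_N$ contains a formula with positive weights. Appending any knot with weight zero maps $\mathcal M_N$ into $\mathcal M_{N+1}$. For $N>N_0$, the component $\mathcal M_N$ is invariant under permutations of the indices.*

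(b) *The least defect on $\mathcal M_{N_0}$ is at most $(\min\{b,a+\sqrt\tau\}+o(1))L^q$. It is zero if $\Gamma+\theta B=\mathbb R^q$.*

*Proof.* The $L^q$ points of $X_0=\Gamma^*/L\Gamma^*$, with equal weights, form a formula, since $\Gamma\cap B=\{0\}$. On $X_0$ the character $e_\xi$ depends only on the class of $\xi$ modulo $\Gamma$, and different classes are orthogonal.

Consequently $\sum c_\zeta e_\zeta$ vanishes on $X_0$ together with its gradient exactly when $\sum c_\zeta=0$ and $\sum c_\zeta\zeta=0$ in every class. The space $E$ of such real functions in $T(\Omega_1)$ therefore has dimension $m=(a+o(1))L^q$. The range of $d\Phi$ at $X_0$ is the annihilator of $E$.

Every nonzero $p\in E$ has integral zero and so takes both signs. Thus $0$ is interior to the convex hull of finitely many functionals $\delta_y|_E$. By analyticity we may move these points slightly so that any $m$ of the functionals are independent. We may also arrange that any $m+1$ of the points impose independent conditions on $I_\Omega(X_0)$, which has dimension at least $|\Omega|-L^q>m$.

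Carathéodory's theorem now gives points $y_0,\dots,y_m$ and numbers $v_j>0$ with $\sum v_j\delta_{y_j}|_E=0$. Append these points to $X_0$ with weights zero. The resulting formula is regular, and we let $\mathcal M_{N_0}$ be its component. It has a tangent vector along which the new weights have derivatives $v_j$. Hence it is a limit of positive formulas in $\mathcal M_{N_0}$.

For $N>N_0$, let $\mathcal M_N$ be the component containing the connected set $\mathcal M_{N-1}\times(\mathbb T\times\{0\})$. Take a positive formula in $\mathcal M_{N-1}$, append $x_N=x_i$, and continuously transfer half of $w_i$ to the new knot. The range of $d\Phi$ does not change. We obtain a positive formula in $\mathcal M_N$ which is fixed by the transposition of $i$ and $N$. This transposition therefore preserves $\mathcal M_N$, and (a) follows.

The defect of $X_0$ is the number of classes that miss $\Omega$, and the points $y_j$ do not increase it. This gives the bound with $b$ and the last assertion of (b).

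For the other bound we move $X_0$. Let $\eta$ be a class and let $u\perp U(\eta)$. The complex displacement $x\mapsto u\,e_\eta(x)$ of $X_0$ affects, to first order, only the frequencies in $-S(\eta)$. On these $u\cdot\zeta$ is constant. A change of weights proportional to $e_\eta$ cancels the effect, so we obtain a vector of the complexified tangent space.

Consider the evaluation map $T(\Omega)\to\mathbb C^{X_0}$. Its kernel is $I_\Omega(X_0)$, and its cokernel has a basis indexed by the classes that miss $\Omega$. Let $A_{\eta,u}$ be the map from kernel to cokernel induced by our displacement. It sends $\sum_{\zeta\in S_\theta(\xi)}c_\zeta e_\zeta$ to $i\big(u\cdot\sum c_\zeta\zeta\big)e_{\xi+\eta}$.

Start with $J=I_\Omega(X_0)$ and with the set $\mathcal R$ of classes that miss $\Omega$. As long as some $A_{\eta,u}$ induces a nonzero map $J\to\mathbb C^{\mathcal R}$, replace $J$ by its kernel and delete from $\mathcal R$ the classes in its image. Different classes are sent to different classes. Hence the image is spanned by the deleted classes, and $J$ remains a direct sum of subspaces $J_\xi$ belonging to single classes. Also $\dim J-|\mathcal R|=|\Omega|-L^q>0$ throughout.

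When the process stops, every pair $(\xi,\eta)$ with $J_\xi\neq0$ and $\xi+\eta\in\mathcal R$ is bad. Therefore
$$|\mathcal R|^2\le|\mathcal R|\dim J\le(\tau+o(1))L^{2q}.$$
Apply (2) to linear pencils, from the last step back to the first. This gives a combination of the $A_{\eta,u}$ whose cokernel has dimension at most $|\mathcal R|$. Maximal rank is attained on a Zariski open set, so some real tangent vector does at least as well.

Follow a curve in $\mathcal M_{N_0}$ with this tangent. By (2), the first $L^q$ knots then have defect at most $|\mathcal R|$. The other knots add at most $m+1$. ∎

We now remove the remaining defect. Fix a basis of $L^{-1}\Gamma$. For a finite set $F$ of frequencies, let $\deg F$ be the sum of the side lengths of its bounding box in these coordinates. For a trigonometric polynomial $f\ne0$ with set of frequencies $\operatorname{spec}f$, put $\deg f=\deg\operatorname{spec}f$.

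The trigonometric polynomials form a ring of Laurent polynomials, which has unique factorization. Newton polytopes add under multiplication. Hence the degree is additive, and it vanishes only on units.

Let $\Delta_N$ be the least defect on $\mathcal M_N$, and put
$$k_N(F)=\min_{\mathcal M_N}\dim I_F(x),\qquad \alpha_N=\min\{\deg F:F\subset\Omega,\ k_N(F)>0\}.$$
Appending a suitable knot with weight zero shows that
$$k_{N+1}(F)\le\max\{k_N(F)-1,0\}.\tag{3}$$
So $\Delta_{N+1}\le\Delta_N$ and $\alpha_N\le\alpha_{N+1}\le\deg\Omega=O(L)$ whenever $N+1<|\Omega|$.

**Lemma 3.2.** *Let $N>N_0$ and $\Delta_N>0$. Suppose that, for every unit vector $\nu$, fewer than $|\Omega|-N$ points of $\Omega$ satisfy $|\nu\cdot\xi|<1-\theta$. Then $\Delta_{N+1}<\Delta_N$ or $\alpha_{N+1}>\alpha_N$.*

The use of permutations below is modelled on Harris's uniform position principle, and Step 2 is Castelnuovo's argument (see [14, Chapter III]).

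*Proof.* Assume that both quantities are unchanged. Consider the matrix of values and first derivatives of the $e_\xi$, $\xi\in\Omega$, at the knots. Since $\mathcal M_N$ is connected and analytic, it contains a positive formula $(x,w)$ at which every submatrix has its maximal rank over $\mathcal M_N$. By Lemma 3.1(a), these ranks are unchanged when the knots are permuted.

Put $I=I_\Omega(x)$. Choose $c\ne0$ with $\sum c_i\delta_{x_i}=0$ on $T(\Omega)$.

*Step 1: a linear map.* The evaluation matrix has maximal rank at $(x,w)$. By (2), $\sum c_i\,\dot x_i\cdot\nabla f(x_i)=0$ for every $f\in I$ and every tangent vector $(\dot x,\dot w)$. A linear functional which vanishes on $\ker d\Phi$ factors through $d\Phi$. So there is $\varphi(f)\in T(\Omega_1)$ with
$$\varphi(f)(x_i)=0,\qquad w_i\nabla\varphi(f)(x_i)=c_i\nabla f(x_i)\qquad(1\le i\le N).\tag{4}$$
By regularity $\varphi(f)$ is unique, and therefore linear in $f$.

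Let $y$ be a point at which some element of $I$ does not vanish, and append $y$ with weight zero. The new formula has defect $\Delta_N=\Delta_{N+1}$, so its evaluation matrix has maximal rank on $\mathcal M_{N+1}$.

Repeat the argument there with the relation $(c,0)$ and a function $f\in I$ such that $f(y)=0$. We obtain a solution of (4) which also vanishes at $y$. Thus $f(y)=0$ implies $\varphi(f)(y)=0$. Applying this to $f_2(y)f_1-f_1(y)f_2$, for a dense set of $y$, gives
$$f_2\,\varphi(f_1)=f_1\,\varphi(f_2)\qquad(f_1,f_2\in I).\tag{5}$$

*Step 2: every $f\in I$ of degree $\alpha_N$ is irreducible.* Suppose that $f=f'f''$ with nonunits $f',f''$. By convexity $\operatorname{spec}f'+\operatorname{spec}f''\subset\Omega$. In particular a translate of each spectrum lies in $\Omega$. Since $\deg f'<\alpha_N$, the set $J'=\{i:f'(x_i)=0\}$ does not contain all indices.

Let $r$ be the rank of all the $\delta_{x_i}$ on $T(\operatorname{spec}f')$. By permutation invariance, any $r$ of them are independent and span the others. Hence $|J'|<r$. For each $i$ there is therefore $f_i'\in T(\operatorname{spec}f')$ which equals $1$ at $x_i$ and vanishes at $x_j$ for $j\in J'\setminus\{i\}$.

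Define $J''$ and $f_i''$ in the same way. Every index lies in $J'\cup J''$, so the products $f_i'f_i''\in T(\Omega)$ are Lagrange functions for the knots. This contradicts $\Delta_N>0$.

*Step 3: $\varphi$ is a multiplication.* Since $\alpha_{N+1}=\alpha_N$, (3) gives a set $F$ of degree $\alpha_N$ with $k_N(F)\ge2$. Take independent $f_1,f_2\in I_F(x)$. Their spectra have the same bounding box as $F$. If $f_1$ divided $f_2$, the quotient would thus be constant, which is excluded. As $f_1$ is prime, (5) yields a trigonometric polynomial $g$ with $\varphi(f)=gf$ for all $f\in I$.

At each knot some $f\in I$ has nonzero gradient. Otherwise, by permutation invariance, all these gradients would vanish at all knots. Then $I\ne0$ would be closed under differentiation, which is impossible for a space of analytic functions with a common zero. Now (4) gives
$$c_i=w_ig(x_i)\qquad(1\le i\le N).$$

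*Step 4: positivity.* Suppose that $g$ has a frequency $\xi$ with $|\xi|\ge\theta$, and put $\nu=\xi/|\xi|$. For $f\in I$ we have $\operatorname{spec}g+\operatorname{spec}f\subset B$, so $\nu\cdot\zeta<1-\theta$ on $\operatorname{spec}f$. Since $I$ is closed under conjugation, even $|\nu\cdot\zeta|<1-\theta$ holds there. This contradicts $\dim I\ge|\Omega|-N$.

Hence $\bar g\in T(\Omega)$, and
$$0=\sum c_i\overline{g(x_i)}=\sum w_i|g(x_i)|^2.$$
So $c=0$, a contradiction. ∎

To pass to the sphere we use Dai's theorem [4], quoted as Lemma 2.2 in [1]. It states that, for small $r>0$, every maximal $r/n$-separated subset of $S^q$ carries a cubature formula of degree $n$ for $\mu_q$. Its weights are comparable to $(r/n)^q$, with constants depending only on $q$.

**Lemma 3.3.** *Suppose that for all large $L$ there is a positive regular formula with defect zero. Then $\theta_q\le\theta$.*

*Proof.* Fix $\rho$ and $0<\varepsilon<1/10$.

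*Step 1: periodic formulas.* Take $L$ so large that $L^{-1}\Gamma+\varepsilon B=\mathbb R^q$. A smooth partition of unity in frequency gives a real Schwartz function $h$ with spectrum in $\varepsilon B$, with $h(0)=1$, and with $h=0$ on $L\Gamma^*\setminus\{0\}$. Lift the formula to a periodic set $\mathcal X\subset\mathbb R^q$ with weights $\bar w_v$. For every Schwartz function $f$ with spectrum in $(1-\varepsilon)B$,
$$\int f=\sum_{v\in\mathcal X}\bar w_vf(v),\qquad f(y)=\sum_{v\in\mathcal X}\big(\alpha_v(y)f(v)+\beta_v(y)\cdot\nabla f(v)\big).\tag{6}$$
Here $\alpha_v(y)$ and $\beta_v(y)$ do not depend on $f$, and they decrease uniformly faster than any power of $|v-y|$.

The first identity is exactness for the periodization of $f$. For the second, periodize $f\cdot h(\cdot-y)$. The result lies in $T(\Omega_1)$ and has the value $f(y)$ at $y$. By regularity this value is a bounded combination of values and gradients at the knots.

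Multiplying the periodic Lagrange functions by translates of $h$ also gives real Schwartz functions $L_v$, $v\in\mathcal X$. They have spectrum in $(\theta+\varepsilon)B$, equal $1$ at $v$, and vanish on $\mathcal X\setminus\{v\}$.

*Step 2: kernels and charts.* Cut $S^q$ by hyperplanes $\nu_1^\perp,\dots,\nu_\kappa^\perp$, with $|\nu_k|=1$, into small convex cells. Make them so small that each closed cell lies in a chart $\psi$ with $\|d\psi\|,\|d\psi^{-1}\|\le1+\varepsilon$.

Put $t=n/(1-3\varepsilon)$. For the rest of the proof we work on the sphere of radius $t$. We use its distance $d$, its volume $\sigma$, the charts $\Psi(x)=t\psi(x/t)$, and the weight $\rho(x/t)$, which we still write as $\rho(x)$. Put $G_y=(d\Psi_y)^{-1}$ and $[x,y]=1+d(x,y)$.

Choose smooth functions $\chi_1,\chi_2,\chi_3\ge0$ on $[0,\infty)$ as follows:

- $\chi_1=1$ on $[0,1-3\varepsilon]$, with support in $[0,1-2\varepsilon]$;
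- $\chi_2=1$ on $[0,\theta+3\varepsilon]$, with support in $[0,\theta+4\varepsilon]$;
- $\chi_3=1$ near $0$, with support in $[0,\varepsilon/\kappa]$.

Define
$$K_j(x,y)=t^{-q}\sum_l\chi_j(l/t)\frac{d_l^q}{\omega_q}P_l^{q+1}(x\cdot y/t^2).$$
By the standard localization estimate [15, Section 2.6], $K_j$ and its first two derivatives are $O([x,y]^{-i})$ for every $i$, uniformly in $t$.

Let $k_j$ be the function on $\mathbb R^q$ with Fourier transform $\chi_j(|\xi|)$. The Mehler–Heine formula turns the sum above into a Riemann sum, and gives
$$K_j(x,x')=k_j\big(G_y(\Psi x-\Psi x')\big)+o(1),\qquad t\to\infty.\tag{7}$$
This is uniform for $x,x',y$ in one cell at bounded mutual distances. Since the second derivatives are bounded, (7) may be differentiated once.

The kernel $K_1$ reproduces $\Pi_n$. For $p\in\Pi_n$ put $p^*(y)=\int|p(z)|[y,z]^{-q-1}d\sigma(z)$. There is $C_0\ge1$ such that
$$|\nabla^jp(x)|\le C_0p^*(y)\quad(j\le2,\ d(x,y)\le1),\qquad \|p^*\|_1\le C_0\|p\|_1.\tag{8}$$

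Call a set *$s$-interpolating* if all data bounded by $1$ have interpolants in $\Pi_s$ which are bounded independently of $t$. Since $k_3(0)>0$, there is $A_1$ such that the matrix $(K_3(x,y))$ is uniformly diagonally dominant on all $A_1$-separated sets. These sets are therefore $(\varepsilon t/\kappa)$-interpolating, with a common bound.

*Step 3: the knots.* We take a large number $W$, and then $t$ large in terms of $W$. Constants in $O(\cdot)$ do not depend on $W$ or $t$. Put $s(x)=\min_k|\nu_k\cdot x|$. Let $\phi$ be $0$ where $s\le W$, be $1$ where $s\ge2W$, and be linear in $s$ in between. Using in each cell its own chart, put
$$Y^+=\{x:s(x)>0,\ \Psi x\in\mathcal X\},\qquad Y=\{x\in Y^+:s(x)>W\}.$$
Let $a_x=\bar w_{\Psi x}|\det G_x|$ on $Y^+$, and $a_x=0$ elsewhere.

The set $Y$ is $r$-separated for some $r$ independent of $W$ and $t$. We take $r\le1/(4C_0^2)$ and small enough for Dai's theorem. Extend $Y$ to a maximal $r$-separated set $Z_0$. It has cubature weights $b_x$ of degree $\lfloor t\rfloor$ for $\sigma$, bounded above and below by positive constants.

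Put $Z=\{x\in Z_0\setminus Y:s(x)\le2W\}$. Give each $x\in Y\cup Z$ the weight
$$w_x=\rho(x)\big(\phi(x)a_x+(1-\phi(x))b_x\big)+1/W.$$

Colour $Z$ with a bounded number $J$ of colours, so that points of one colour are $(A_1+2)$-separated. Assign to each $z\in Z$ an index $k$ with $|\nu_k\cdot z|\le2W$. If $z$ has colour $i$, move it by at most $1/W$, keeping its weight, so that
$$\nu_k\cdot z\in\frac{i+J\mathbb Z}{2WJ}.\tag{9}$$
The points with index $k$ now lie on level sets of $\nu_k\cdot z$ whose number is bounded independently of $t$. On each level set they are $A_1$-separated. The points of $Z$ will not be moved again.

*Step 4: exactness.* We first claim that
$$\Big|\sum w_xp(x)-\int p\rho\,d\sigma\Big|=O(1/W)\|p\|_1,\qquad p\in\Pi_n.\tag{10}$$
As $K_1$ reproduces $p$, it is enough to show that the error on $K_1(\cdot,y)$ is $O(1/W)$, uniformly in $y$.

The motion of $Z$ and the terms $1/W$ contribute $O(1/W)$. So does the replacement of $\phi(x)$ and $\rho(x)$ by $\phi(y)$ and $\rho(y)$, in the integral and in the sums extended over $Y^+$ and $Z_0$. Next, $\sum_{Z_0}b_xK_1(x,y)=\int K_1(x,y)\,d\sigma(x)=1$. Finally, if $\phi(y)>0$, the ball of radius $W$ about $y$ lies in one cell. Then (6) and (7) give $\sum_{Y^+}a_xK_1(x,y)=1+O(1/W)$. This proves (10).

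We next claim that, with $C_1$ independent of $W$ and $t$,
$$\|p\|_1\le C_1\Big(\sum_{Y\cup Z}w_x|p(x)|+\sum_Yw_x|\nabla p(x)|\Big),\qquad p\in\Pi_n.\tag{11}$$
If $\phi(y)<1/2$, there is a knot $x$ within $2r$ of $y$ whose weight is bounded below independently of $W$. By (8), $|p(y)|\le|p(x)|+p^*(y)/(2C_0)$.

If $\phi(y)\ge1/2$, read the second identity of (6) in the chart, and keep only the knots within a distance $A$ of $y$. For $W\ge4A$ these knots lie in $Y$ and have $\phi\ge1/4$. Let $R_y(p)$ be the error of this truncated identity on $p$. Then
$$R_y(p)=\int p(z)R_y(K_1(\cdot,z))\,d\sigma(z).$$
Rapid decrease gives $|R_y(K_1(\cdot,z))|\le C[y,z]^{-q-2}$, with $C$ independent of $A$.

The function $k_1(G_y(\cdot-\Psi z))$ has spectrum in $(1-\varepsilon)B$. For $d(y,z)\le A$, (6) and (7) therefore improve the last bound to $CA^{-q-2}+o(1)$. Hence $|R_y(p)|\le(C/A+o(1))p^*(y)$. Fix $A$ so that this is at most $p^*(y)/(2C_0)$ for large $t$. Integration over $y$, together with (8), gives (11).

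Now consider the map
$$\mathcal F(u,u')=\sum_{x\in Y\cup Z}w_x(1+u_x)\,\delta_{\exp_xu_x'},\qquad u_x'=0\ \text{ for }x\in Z.$$
We regard it as a map from the maximum norm into the dual of $(\Pi_n,\|\cdot\|_1)$. By (11) and the Hahn–Banach theorem, every functional of norm $1$ has a preimage of norm at most $C_1$ under $d\mathcal F(0)$. By (8), $d\mathcal F$ has a Lipschitz constant $O(1)$ near $0$.

Start from the residual (10) and repeatedly subtract such a preimage of the current residual. For large $W$ the residual is at least halved at each step. The iteration converges to a point of norm $O(1/W)$ at which $\mathcal F$ equals integration against $\rho$.

We use these corrected knots and weights. The knots are $r/2$-separated and have bounded mesh norm, and the weights lie between $1/(2W)$ and a constant. After rescaling, this is (i) and (ii).

*Step 5: interpolation.* For $x\in Y$, in its position before the correction, put
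$$P_x(y)=\int_{d(x,z)\le W}L_{\Psi x}(\Psi z)K_2(z,y)\,d\sigma(z).$$
This polynomial has degree at most $(\theta+4\varepsilon)t$. It and its gradient are $O([x,y]^{-q-1})$.

We have $(1+\varepsilon)(\theta+\varepsilon)\le\theta+3\varepsilon$. So (7) gives $P_x(y)=L_{\Psi x}(\Psi y)+O(W^{-q-1})$ for $d(x,y)\le W$. The matrix $(P_x(y))_{x,y\in Y}$ thus differs from the identity by $O(1/W)$ as an operator on $l^\infty$. This remains true when the points $y$ are moved to their corrected positions. Hence the corrected set $Y$ is $(\theta+4\varepsilon)t$-interpolating. We now fix $W$, and from here on constants may depend on it.

Let $y$ be a knot, and let $X$ be an $s$-interpolating set of knots. Choose a bounded $P\in\Pi_s$ with $P(z)=|z-y|^{-2}$ on $X\setminus\{y\}$, and put
$$Q_X(x)=1-|x-y|^2P(x).$$
This polynomial has degree at most $s+1$ on the sphere. It equals $1$ at $y$, vanishes on $X\setminus\{y\}$, and is at most $C[x,y]^2$ in modulus. Let $\ell_y$ be the product of the following factors:

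- $Q_Y$ and $K_3(\cdot,y)/K_3(y,y)$;
- for each $k$, the polynomial $Q_X$, where $X$ consists of the points of index $k$ on a level in (9) nearest to $\nu_k\cdot y$;
- for each $k$ and every other occupied level $c$, the linear function $(\nu_k\cdot x-c)/(\nu_k\cdot y-c)$.

The denominators in the last group are at least $1/(4WJ)$ in modulus. The number of factors is bounded, each factor grows at most quadratically in $[x,y]$, and $K_3$ decreases rapidly. So $|\ell_y(x)|\le C[x,y]^{-q-1}$.

Moreover $\ell_y(y)=1$, $\ell_y$ vanishes at all other knots, and $\deg\ell_y\le(\theta+7\varepsilon)t$ for large $t$. The Cauchy–Schwarz inequality gives $\int|\sum v_y\ell_y|^2d\sigma\le C|v|^2$.

After rescaling, $(\theta+7\varepsilon)/(1-3\varepsilon)$ is admissible for $\rho$. Let $\varepsilon\to0$. ∎

**Lemma 3.4.** *Each of the following conditions implies $\theta_q\le\theta$:*

(a) $\Gamma+\theta B=\mathbb R^q$ *and* $1+a<V\theta^q$;

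(b) $1+a+\min\{b,a+\sqrt\tau\}<V\theta^q\big(1-\sqrt q\,(1-\theta)/\theta\big)$.

*Proof.* The least defect is attained on a dense subset of $\mathcal M_N$, and hence at a positive formula. By Lemma 3.3 it suffices to find $N$ with $\Delta_N=0$. In case (a), Lemma 3.1 gives $\Delta_{N_0}=0$.

In case (b) we use that a central hyperplane section of $B$ has volume at most $\frac12\sqrt q\operatorname{vol}B$. The slabs of Lemma 3.2 therefore contain at most $(V\theta^{q-1}\sqrt q\,(1-\theta)+o(1))L^q$ points of $\Omega$, uniformly in $\nu$. Since $q\ge2$, we also have $\deg\Omega=o(L^q)$.

By Lemma 3.1, the slab hypothesis of Lemma 3.2 thus holds for all $N\le N_0+\Delta_{N_0}+\deg\Omega+2$. The defect can decrease at most $\Delta_{N_0}$ times, and $\alpha_N$ can increase at most $\deg\Omega$ times. So $\Delta_N=0$ for some $N$ in this range. ∎

It remains to find lattices. The quantities $V,a,b,\tau$ are unchanged when one invertible linear map is applied to both $\Gamma$ and $B$. We may therefore replace $B$ by any centred open ellipsoid $\mathcal E$ with $\Gamma\cap\mathcal E=\{0\}$. The next lemma is a device of Rogers [16].

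**Lemma 3.5.** *For any lattice $\Gamma$ and any positive definite quadratic form $Q$, there is such an ellipsoid $\mathcal E\subset\{Q<1\}$ with*
$$\log\frac{\operatorname{vol}\{Q<1\}}{\operatorname{vol}\mathcal E}\le\frac14\sum_{\gamma\in\Gamma\setminus\{0\}}\log_+\frac1{Q(\gamma)}.\tag{12}$$

*Proof.* Let $m_1\le\dots\le m_q$ be the successive minima for $\sqrt Q$. Orthonormalizing vectors which attain them gives coordinates $y_i$ with $Q=\sum y_i^2$. A lattice vector whose last nonzero coordinate is $y_i$ has $Q\ge m_i^2$. Hence $\mathcal E=\{\sum y_i^2/\min(m_i,1)^2<1\}$ contains no nonzero lattice vector. The left side of (12) equals $\sum\log_+(1/m_i)$, and each minimizing vector occurs on the right with both signs. ∎

From now on $\Gamma$ is a Haar random lattice of fixed determinant, and $\mathrm v(A)=\operatorname{vol}A/\det\Gamma$. We use the mean value formula of Siegel and Rogers [17]. For $i<q$, the expected sum of a nonnegative function over the linearly independent $i$-tuples of $\Gamma$ equals its integral against $\mathrm v^{\otimes i}$.

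Likewise, averaging a sum over $\xi+\Gamma$ with respect to a uniform shift $\xi$ gives the integral against $\mathrm v$. In particular, for $i\le q$, the set $(\xi+\Gamma)\cap A$ contains on average $\mathrm v(A)^i$ ordered affinely independent $i$-tuples. Its cardinality has mean and variance $\mathrm v(A)$.

In the next proof we push the ball away from the short lattice vectors and let it grow in other directions. This idea comes from Klartag's evolving ellipsoid [18]. One explicit step is enough here.

**Lemma 3.6.** *Fix $0<\varepsilon<1/10$, and let $\theta^q=(1+10\varepsilon)/q$. For large $q$ there are pairs $(\Gamma,\mathcal E)$ with $V\ge(1-4\varepsilon)q$, and with $a\to0$ and $\tau\to0$ as $q\to\infty$.*

*Proof.* Constants may depend on $\varepsilon$ but not on $q$. Choose the determinant so that $V_0=\mathrm v(B)=(1-3\varepsilon)q$. Put
$$\beta=\frac{2\log(1/\varepsilon)}q,\qquad B'=(1+\varepsilon)^{1/q}B,\qquad B''=(1-\beta)^{-1/2}B,\qquad j_0=\lfloor(1-\varepsilon)q\rfloor .$$
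Then $B'\subset B''$, $\mathrm v(B')\le(1-2\varepsilon)q$ and $\mathrm v(B'')=O(q)$.

*Step 1: linear relations are rare.* Let $m\in\mathbb Z^j$ be primitive, where $3\le j\le q$. Let the columns of a matrix $A$ form a basis of $\mathbb Z^j\cap m^\perp$, so that $\det A^\top A=|m|^2$. A $j$-tuple in $\Gamma$ whose relations are exactly the multiples of $m$ has the form $Ay$, where $y$ is an independent $(j-1)$-tuple in $\Gamma$.

If $R$ is the radius of $B''$, then $\mathbf 1_{B''}(x)\le\exp(q/2-q|x|^2/(2R^2))$. Also $(2\pi e/q)^{q/2}\le C\sqrt q\operatorname{vol}B$. The mean value formula and a Gaussian integral therefore bound the expected number of these tuples in $B''$ by
$$e^{q/2}(Cq^{3/2})^j|m|^{-q}.\tag{13}$$

Collinear tuples have the form $(m_1y,\dots,m_jy)$ with $m$ primitive. For given $m$, their expected number in $B''$ is at most $\mathrm v(B'')(\max_i|m_i|)^{-q}$. Furthermore $\sum_{m\in\mathbb Z^3,\,|m|^2\ge3}|m|^{-q}=O(3^{-q/2})$, and $e<3$. We conclude:

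(∗) The expected number of dependent pairs and triples in $\Gamma\cap B''\setminus\{0\}$, with no two members equal up to sign, is $o(1)$.

Next consider the vectors $(\zeta,1,0)$ with $\zeta\in(\xi+\Gamma)\cap B''$, and $(\zeta,0,1)$ with $\zeta\in(\eta+\Gamma)\cap B''$. A *circuit* is a minimal dependent set of these vectors. It has $j\ge3$ members, and a primitive integer relation $m$ without zero entries.

The indicator vectors of the one or two types present lie in $m^\perp$, and they can be taken as the first columns of $A$. The corresponding entries of $y$ then range over $\xi+\Gamma$ or $\eta+\Gamma$. The remaining entries are independent vectors of $\Gamma$. So (13) holds again, for each assignment of types, after averaging over the shifts.

For $j\le j_0$, the inequality of the arithmetic and geometric means gives
$$\sum_{m\in(\mathbb Z\setminus\{0\})^j}|m|^{-q}\le j^{-q/2}\Big(\sum_{k\ne0}|k|^{-q/j}\Big)^j\le C^jj^{-q/2}.$$
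Dividing by the $j!$ orderings, we find that the expected number of circuits of size at most $j_0$ is at most
$$\sum_{j=3}^{j_0}(Cq^{3/2}/j)^j(e/j)^{q/2}=o(1).\tag{14}$$
Indeed, the terms with $j\le\sqrt q$ are at most $(e/3)^{q/2}e^{o(q)}$. The logarithm of any other term is
$$O(q)-\tfrac q2\big[(1-j/q)\log q+\log(j/q)\big].$$
The bracket is concave in $j$, so on $[\sqrt q,j_0]$ it is at least $\varepsilon\log q-O(1)$.

*Step 2: the ellipsoid.* Write $\hat x=x/|x|$, and put
$$H=\sum_{\gamma\in\Gamma\cap B\setminus\{0\}}\hat\gamma\hat\gamma^\top,\qquad Y(x)=\hat x^\top H\hat x-V_0/q,\qquad Q(x)=|x|^2(1+\beta Y(x)).$$
Since $Y\ge-1$, the quadratic form $Q$ is positive definite and $\{Q<1\}\subset B''$.

By the mean value formula and (∗), $\operatorname{tr}H$ has mean $V_0$ and variance $O(q)$, and $\mathbb E\operatorname{tr}H^2=O(q)$. So, with probability $1-o(1)$,
$$|\operatorname{tr}H-V_0|\le q^{2/3},\qquad\operatorname{tr}H^2\le q^{4/3}.$$
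On this event $\det Q\le\exp(\beta(\operatorname{tr}H-V_0))=1+o(1)$.

On the same event, for large $q$, any $x\in\{Q<1\}\setminus B'$ satisfies $\beta Y(x)\le-\varepsilon/q$. Hence $\hat x^\top H\hat x$ differs from its mean over the unit sphere by at least a positive constant. The fourth central moment of this quadratic form on the unit sphere is at most $C(\operatorname{tr}H^2)^2/q^4=O(q^{-4/3})$, as one sees by passing to a Gaussian vector. Therefore
$$\mathrm v(\{Q<1\}\setminus B')\le\mathrm v(B'')\,O(q^{-4/3})=o(1).\tag{15}$$

We now estimate the right side of (12). A nonzero $\gamma\in\Gamma\cap B$ has $Y(\gamma)\ge1$, because both $\pm\gamma$ occur in $H$. These vectors contribute on average at most
$$\tfrac14\int\log_+\frac1{(1+\beta)|x|^2}\,d\mathrm v=\frac{V_0}{2q}(1+\beta)^{-q/2}\le\frac\varepsilon2+o(1).$$

Each $\gamma\in B''\setminus B$ contributes at most $\beta|Y(\gamma)|$, and the vectors outside $B''$ contribute nothing. Expand $\mathbb E\sum_{\gamma\in\Gamma\cap B''\setminus B}Y(\gamma)^2$ by the definition of $H$. The terms with independent vectors cancel exactly, since the mean of $(\hat x\cdot\hat y)^2$ is $1/q$.

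By (∗), what remains is $o(1)$ together with the terms in which the two vectors of $B$ agree up to sign. Those terms sum to $6\,\mathrm v(B''\setminus B)V_0/(q(q+2))+o(1)=O(1)$. By the Cauchy–Schwarz inequality, $B''\setminus B$ contributes on average $O(\beta\sqrt q)=o(1)$.

Thus the right side of (12) is at most $\varepsilon$ with probability at least $1/2-o(1)$. With probability at least $1/2-o(1)$, Lemma 3.5 therefore gives $\mathcal E\subset\{Q<1\}$ such that (15) holds and
$$V=\mathrm v(\mathcal E)\ge(1-o(1))e^{-\varepsilon}V_0\ge(1-4\varepsilon)q.$$

*Step 3: the quantities $a$ and $\tau$.* By (15), $a\le\operatorname{mean}\operatorname{def}((\xi+\Gamma)\cap B')+o(1)$. From $(\xi+\Gamma)\cap B'$ delete one point of each circuit of size at most $j_0$. By (14) we delete $o(1)$ points on average.

If $M$ points remain, any $j_0$ or fewer of them are affinely independent. So they contribute at most $(M-j_0)_+$ to $\operatorname{def}$. With $i=\lfloor\varepsilon q/2\rfloor$,
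$$\mathbb E(M-j_0)_+\le j_0\,\mathbb E\frac{M(M-1)\cdots(M-i+1)}{j_0(j_0-1)\cdots(j_0-i+1)}\le j_0\Big(\frac{(1-2\varepsilon)q}{j_0-i}\Big)^i=o(1).$$

Put $M_1=|(\xi+\Gamma)\cap\theta B''|$, so that $|S_\theta(\xi)|\le M_1$ and $\mathbb EM_1^2=O(1)$. If $(\xi,\eta)$ is bad, then the vectors of Step 1 belonging to $S_\theta(\xi)$ and $S(\eta)$ are dependent. One of the following must then occur:

- there is a circuit of size at most $j_0$;
- $M_1>\varepsilon q/4$;
- $|(\eta+\Gamma)\cap B'|>(1-3\varepsilon/2)q$;
- $\eta+\Gamma$ meets $\{Q<1\}\setminus B'$.

Each of these events has probability $o(1)$, by (14), Chebyshev's inequality and (15). By the Cauchy–Schwarz inequality, the expectation of $M_1$ on their union is $o(1)$.

Markov's inequality now shows that $a$ and $\tau$ are $o(1)$ outside a set of lattices of probability $o(1)$. Together with Step 2 this proves the lemma. ∎

*Proof of Theorem 3.1.* For $q=2$, take the hexagonal lattice with covering radius $5/8$. Its nonzero vectors of length less than $2$ have lengths $5\sqrt3/8>1$ and $15/8$. Its determinant is $75\sqrt3/128<1.02$.

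Two points of $S(\xi)$ cannot be congruent modulo $2\Gamma$, and three cannot be collinear. Hence $|S(\xi)|\le4$ and $\operatorname{def}S(\xi)\le1$, and the latter is $1$ only if there are four points. Four points in the plane are not equidistant, so two of them then differ by a vector $\gamma$ of length $15/8$.

There are three such vectors up to sign. Each lens $B\cap(B+\gamma)$ has area $2(\alpha-\sin\alpha\cos\alpha)<0.06$, where $\cos\alpha=15/16$. Therefore
$$(1+a)\det\Gamma<1.2<\pi(5/8)^2.$$
Lemma 3.4(a) applies to every $\theta\in(5/8,1)$. The lower bound for $\theta_2$ is contained in Theorem 2.1.

For $3\le q\le7$, take the lattice of integer vectors with even coordinate sum, divided by $\sqrt2$. It has minimal distance $1$ and covering radius $\max(1,\sqrt q/2)/\sqrt2<1$ (see [19, Chapter 4]). The number $|S(\xi)|-\operatorname{def}S(\xi)$ is at least $1$ everywhere, and at least $2$ on an open set. Hence $V-a>1$, and Lemma 3.4(a) applies for $\theta$ close to $1$.

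For $q\ge8$, take a random lattice with $\mathrm v(B)=5/2$, and apply Lemma 3.5 with $Q=|x|^2$. Let $c$ be the right side of (12). Then $V\ge\frac52(1-c)$ and $\mathbb Ec=5/(4q)$.

Put $M=|(\xi+\Gamma)\cap\mathcal E|$. No three of these $M$ points are collinear. For all integers $M\ge0$,
$$\min(M,3)-1-\mathbf 1_{\{M=0\}}\ge-2+\tfrac74M-\tfrac14M(M-1).$$
Let $b_1$ be the value of $b$ at $\theta=1$. Let $p_2$ be the mean over $\xi$ of the number of ordered pairs of distinct points in $(\xi+\Gamma)\cap B$. Averaging the inequality over $\xi$ gives
$$V-a-1-b_1\ge-2+\tfrac{35}8(1-c)-\tfrac14p_2.$$
The right side has expectation $-2+\frac{35}8\big(1-\frac5{4q}\big)-\frac{25}{16}$, which exceeds $0.12$ for $q\ge8$. So some lattice has $1+a+b_1<V$. Since $b\to b_1$ as $\theta\to1$, Lemma 3.4(b) applies for some $\theta<1$. ∎

*Proof of Theorem 3.2.* For the pairs of Lemma 3.6 we have $V\theta^q\ge(1-4\varepsilon)(1+10\varepsilon)\ge1+2\varepsilon$. We also have $a\to0$, $\tau\to0$ and $\sqrt q\,(1-\theta)\to0$. Hence Lemma 3.4(b) gives $\theta_q^q\le(1+10\varepsilon)/q$ for large $q$. Theorem 2.1 gives $\theta_q^q\ge1/(q+1)$, and $\varepsilon$ is arbitrary. ∎

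**Corollary 3.1.** *Let $q\ge2$, let $\theta_q<\theta<1$, and let $\rho$ be positive and continuous. For all large $n$ there is a set $\Lambda$ with* (i) *and* (ii) *such that every zonal Mercer kernel satisfies*
$$\|A_\Lambda^{-1}\|_{l^2}\le\frac{B_0}{|\Lambda|\min_{l\le\theta n}\lambda_l},$$
*where $B_0$ is independent of $n$ and of the kernel. Given $\varepsilon>0$, one may take $\theta^q=(1+\varepsilon)/(q+1)$ for all large $q$. For the generic $\rho$ of Theorem 2.1, the conclusion fails whenever $\theta^q<1/(q+1)$.*

*Proof.* By (ii), $|\Lambda|$ is comparable to $n^q$. Now combine Theorems 2.1, 2.2, 3.1 and 3.2. ∎
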